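\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Okc}{\Omega_{K,c,\varepsilon}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Least-Squares Proof of Strong Duality for\\ Structured Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured distributionally robust optimization (DRO) trains a reconstruction operator against an adversary who has a transport budget and must perturb each data point within a prescribed closed convex set of laws. Van Maarschalkerwaart, Mukherjee, Brune and Carioni proved strong duality for this problem by Fenchel duality on a space of continuous functions. We give a self-contained proof in under a page. We minimize the sum of two squares: the excess of the cost over the budget, and the shortfall of the risk below the dual value. The parallelogram law yields a minimizer, and one differentiation shows that both squares vanish there. The argument proves the full statement, with no strict feasibility and no measurability of the constraint sets, and it also produces a worst-case perturbation. It invokes no minimax, conjugate duality, separation, disintegration or measurable selection theorem.
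\end{abstract}

\section{Introduction}
In an inverse problem, a signal $x\in X$ has to be estimated from a corrupted measurement $y\in Y$. A reconstruction operator $G:Y\to X$ learned from data may fail when the noise or the forward model changes. Distributionally robust optimization guards against this by training on the least favorable perturbation of the data law $\mu^*$ on $S=X\times Y$. In the structured model of van Maarschalkerwaart, Mukherjee, Brune and Carioni \cite{MMBC}, an adversary replaces each point $s$ by a law $\pi_s$ from a prescribed set $K_s$, and one solves
\begin{equation}\label{eq:dro}
\inf_G\ \sup\Big\{\iint \ell(r,G)\,d\pi_s(r)\,d\mu^*(s)\ :\ \pi_s\in K_s,\ \iint c(s,r)\,d\pi_s(r)\,d\mu^*(s)\le\varepsilon\Big\}
\end{equation}
for a loss $\ell$ and a transport cost $c$. The sets $K_s$ can, for instance, keep the signal fixed and let only the measurement move.

The main theorem of \cite{MMBC} identifies the inner supremum with a dual infimum $J$. Its delicate point is that the problem is only assumed to be feasible. The budget $\varepsilon$, even when positive, may equal the least cost that the sets $K_s$ allow. The closedness of $K_s$ then has to be used, although nothing is assumed about how $K_s$ depends on $s$.

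We view the theorem as saying that the two inequalities
\[
\text{cost}\le\varepsilon,\qquad \text{risk}\ge J
\]
have a common solution, and we solve them by least squares. A minimizing sequence of nearly minimal norm has a subsequence that converges at almost every $s$, so its limit lies in $K_s$ simply because $K_s$ is closed. If the risk of this limit fell short of $J$, the ratio of the two residuals would be a multiplier with dual value below $J$.

\paragraph{Main contributions}
\begin{enumerate}
\item We prove the strong duality theorem \cite[Theorem 3.1]{MMBC} from one short lemma and one derivative, using no result of \cite{MMBC}.
\item The same proof shows that the supremum is attained and that $c$ need not vanish on the diagonal. An example shows that compactness of $S$ cannot be omitted.
\item We recover in a few lines the explicit duals and the regularization bounds that \cite{MMBC} deduces from the theorem.
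\end{enumerate}

\paragraph{Organization of the paper}
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:duality} states the theorem, and Section~\ref{sec:proof} contains its proof. The explicit duals and the bounds follow in Sections~\ref{sec:targeted} and~\ref{sec:reg}, with one routine argument deferred to Appendix~\ref{app:targeted}.

\subsection{Related Work}
Duality for Wasserstein DRO without the constraints $K_s$ was established in general form by Blanchet and Murthy \cite{BM} and by Gao and Kleywegt \cite{GK}. The only earlier proof of the full structured theorem that we know is the one in \cite{MMBC}, which adapts \cite{BM}.\footnote{Numbering and descriptions of proofs refer to the June 2026 version of \cite{MMBC}. In the December 2026 revision, the same statement is Theorem 3.2.} It proves four lemmas, computes a convex conjugate on the measures on $S\times S$ with the Hahn--Banach theorem, and then applies Fenchel's theorem.

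The closest short proof is that of Zhang, Yang and Gao \cite{ZYG} for the unconstrained problem, which applies the Legendre transform twice to the worst-case risk as a function of the budget. That argument carries over to convex sets $K_s$ when $\varepsilon$ is strictly above the least cost. At the least cost it needs continuity of the value function as a separate input, see \cite[Remark 3]{ZYG}. Lin \cite[Theorem 10.19]{Lin} treats this endpoint on compact spaces without the constraints $K_s$. Chen and Roth \cite{CR} treat conditional moment constraints under a strictly feasible budget.

One could reach the full structured theorem by combining either the value-function argument or Sion's minimax theorem \cite{Sion} with compactness of the set of admissible couplings. Both routes keep the measure-theoretic part of the original proof, \cite[Lemma B.3]{MMBC}. There a weak* limit of couplings is disintegrated, and its conditional laws are shown to lie in $K_s$ by integrating the support functions of these sets. Our proof needs neither that lemma nor a general duality theorem. It never integrates a function defined through $K_s$, so the measurability of such functions does not arise.

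Our tools are classical. Deriving multipliers and theorems of the alternative from squared constraint violations is a familiar device \cite{McShane,Dax,CHP}. Geometrically, our use of it is the nearest-point proof of separation, carried out in the plane. The near-minimal-norm construction is the Hilbert space form of Koml\'os' lemma, as presented in \cite[Section 2.1]{BSV}. The idea of replacing weak convergence of kernels by almost everywhere convergence of their averages goes back to Balder \cite{Balder}. What we contribute is the combination of these ideas into a direct proof of the theorem.

\section{Structured Distributionally Robust Optimization}\label{sec:setting}
Let $S$ be a compact Polish space, let $P(S)$ be its set of Borel probability measures with the weak* topology, and fix $\mu^*\in P(S)$ and $\varepsilon\ge0$. A \emph{kernel} is a $\mu^*$-measurable map $\pi:S\to P(S)$, written $s\mapsto\pi_s$. Given sets $K_s\subset P(S)$, the \emph{admissible} kernels form the set
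\[
\A:=\{\pi:\ \pi_s\in K_s\text{ for $\mu^*$-a.e. }s\}.
\]
The operator $G$ is fixed, and we write $\ell(r)$ for $\ell(r,G)$. The loss $\ell:S\to[0,\infty)$ and the cost $c:S\times S\to[0,\infty)$ are continuous. We put
\[
\langle f,\pi\rangle:=\int_S\int_S f(s,r)\,d\pi_s(r)\,d\mu^*(s),\qquad
C(\pi):=\langle c,\pi\rangle,\qquad R(\pi):=\langle \ell,\pi\rangle ,
\]
where $\ell$ is regarded as a function of $r$. The cost $C$ and the risk $R$ are bounded and affine in $\pi$.

\begin{definition}
The ambiguity set and the worst-case risk are
\[
\Okc:=\{\pi\in\A:\ C(\pi)\le\varepsilon\},\qquad I:=\sup_{\pi\in\Okc}R(\pi).
\]
\end{definition}

Beyond basic integration theory, the proof uses two textbook facts. First, $C(S)$ is separable and $P(S)$ is compact and metrizable. Second, every Cauchy sequence in an $L^2$ space has a subsequence that converges almost everywhere.

\section{Duality Theory for Structured DRO}\label{sec:duality}
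The dual problem of \cite{MMBC} has feasible set and value
\begin{align*}
\Delta&:=\big\{(\lambda,h)\in[0,\infty)\times C(S\times S):\ \langle h,\pi\rangle\ge R(\pi)-\lambda C(\pi)\text{ for all }\pi\in\A\big\},\\
J&:=\inf_{(\lambda,h)\in\Delta}\Big(\lambda\varepsilon+\sup_{\pi\in\A}\langle h,\pi\rangle\Big).
\end{align*}
One inequality is immediate.

\begin{proposition}[Weak duality]\label{prop:weak}
If $\Okc\neq\emptyset$, then $0\le I\le J\le\max\ell$.
\end{proposition}
\begin{proof}
For $\pi\in\Okc$ and $(\lambda,h)\in\Delta$ we have $0\le R(\pi)\le\lambda C(\pi)+\langle h,\pi\rangle\le\lambda\varepsilon+\langle h,\pi\rangle$, which gives $0\le I\le J$. For the last inequality take $\lambda=0$ and $h\equiv\max\ell$.
\end{proof}

\begin{theorem}[Strong duality]\label{thm:strong}
Let $S$ be a compact Polish space, and let $c$ and $\ell$ be non-negative and continuous. Suppose that $K_s$ is convex and weak* closed for $\mu^*$-a.e.\ $s$, and that $\Okc\neq\emptyset$. Then $I=J$, and the supremum defining $I$ is attained.
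\end{theorem}

This contains \cite[Theorem 3.1]{MMBC}, which asserts $I=J$ under the additional hypothesis that $c$ vanishes exactly on the diagonal.

\subsection{Proof by Least Squares}\label{sec:proof}
The set $\A$ is non-empty and convex, and $J$ is finite by Proposition~\ref{prop:weak}. With $a_+:=\max\{a,0\}$, define
\[
E(\pi):=\big(C(\pi)-\varepsilon\big)_+^2+\big(J-R(\pi)\big)_+^2,\qquad \pi\in\A.
\]
The function $a\mapsto a_+^2$ is convex and has derivative $2a_+$. In particular, $E$ is convex.

\begin{lemma}\label{lem:min}
Under the hypotheses of Theorem~\ref{thm:strong}, $E$ attains its minimum on $\A$.
\end{lemma}
\begin{proof}
Let $(\varphi_j)_{j\ge1}$ be dense in the unit ball of $C(S)$. Regard a kernel $\pi$ as the function $(s,j)\mapsto\int\varphi_j\,d\pi_s$ in $L^2\big(\mu^*\otimes\sum_j2^{-j}\delta_j\big)$, so that $\|\pi\|\le1$. The sets
\[
\A_n:=\{\pi\in\A:\ E(\pi)\le\textstyle\inf_\A E+1/n\}
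\]
are non-empty, convex and decreasing. Hence $m_n:=\inf_{\A_n}\|\pi\|^2$ increases to some $m\le1$. Choose $\pi^n\in\A_n$ with $\|\pi^n\|^2\le m+1/n$. For $k\ge n$ the midpoint of $\pi^n$ and $\pi^k$ lies in $\A_n$, so
\[
\|\pi^n-\pi^k\|^2=2\|\pi^n\|^2+2\|\pi^k\|^2-4\Big\|\frac{\pi^n+\pi^k}{2}\Big\|^2\le4\Big(m+\frac1n-m_n\Big).
\]
Thus $(\pi^n)$ is Cauchy in $L^2$, and we pass to a subsequence that converges almost everywhere.

For $s$ outside one $\mu^*$-null set, $\int\varphi_j\,d\pi^n_s$ now converges for every $j$, and $K_s$ is compact and contains every $\pi^n_s$. Any two cluster points of $(\pi^n_s)_n$ agree on all $\varphi_j$ and hence coincide, so $\pi^n_s$ converges weak* to some $\bar\pi_s\in K_s$. On the null set put $\bar\pi_s:=\mu^*$. As an almost everywhere limit of kernels, $\bar\pi$ is measurable, so $\bar\pi\in\A$. Since $c(s,\cdot)$ and $\ell$ are continuous and uniformly bounded, dominated convergence gives $C(\pi^n)\to C(\bar\pi)$ and $R(\pi^n)\to R(\bar\pi)$. Therefore $E(\bar\pi)=\inf_\A E$.
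\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $\bar\pi$ minimize $E$, and put $\alpha:=(C(\bar\pi)-\varepsilon)_+$ and $\beta:=(J-R(\bar\pi))_+$. For $\pi\in\A$, the right derivative of $t\mapsto E((1-t)\bar\pi+t\pi)$ at $0$ is non-negative, that is,
\[
\alpha\big(C(\pi)-C(\bar\pi)\big)+\beta\big(R(\bar\pi)-R(\pi)\big)\ge0 .
\]
Adding the identities $\alpha(C(\bar\pi)-\varepsilon)=\alpha^2$ and $\beta(J-R(\bar\pi))=\beta^2$ gives
\begin{equation}\label{eq:key}
\alpha\big(C(\pi)-\varepsilon\big)+\beta\big(J-R(\pi)\big)\ge\alpha^2+\beta^2\qquad\text{for all }\pi\in\A.
\end{equation}

Suppose $\beta>0$ and set $\lambda:=\alpha/\beta$. Dividing \eqref{eq:key} by $\beta$ shows that $R-\lambda C\le J-\beta-\lambda\varepsilon$ on $\A$. For the constant function $h\equiv J-\beta-\lambda\varepsilon$, the pair $(\lambda,h)$ then lies in $\Delta$ and has dual value $J-\beta<J$, which is impossible. Hence $\beta=0$, that is, $R(\bar\pi)\ge J$.

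Inserting any $\pi\in\Okc$ into \eqref{eq:key} now gives $\alpha^2\le0$. So $\bar\pi\in\Okc$, and $J\le R(\bar\pi)\le I\le J$.
\end{proof}

\begin{remark}
The proof also covers a bounded lower semicontinuous $c$ and an upper semicontinuous $\ell$. In the last step of Lemma~\ref{lem:min}, the portmanteau theorem and Fatou's lemma give $C(\bar\pi)\le\liminf C(\pi^n)$ and $R(\bar\pi)\ge\limsup R(\pi^n)$. Hence $E(\bar\pi)\le\liminf E(\pi^n)$, and nothing else changes.
\end{remark}

In contrast, the extension to non-compact $S$ suggested in \cite[Remark 3.1]{MMBC} requires a further hypothesis.

\begin{example}
Let $S=\{0,1,2,\dots\}$ be discrete, $\mu^*=\delta_0$ and $\varepsilon=1$. Let $K_s=\{\nu:\nu(\{0\})=0\}$, which is closed and convex in $P(S)$. Put $w_0=0$, $w_1=1$ and $w_n=1+1/n$ for $n\ge2$. Take the metric $c(s,r)=w_s+w_r$ for $s\ne r$, and let $\ell$ be the indicator of $\{r\ge2\}$. A kernel is feasible exactly when $\pi_0=\delta_1$, so $I=0$. Testing with $\pi_0=\delta_n$ shows that each $(\lambda,h)\in\Delta$ has dual value at least $1-\lambda/n$ for all $n\ge2$. Thus $J\ge1$.
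\end{example}

\subsection{Dual Problems for Targeted Perturbations}\label{sec:targeted}
For fixed $\lambda$, every $h$ with $(\lambda,h)\in\Delta$ satisfies $\sup_\A\langle h,\cdot\rangle\ge\sup_\A(R-\lambda C)$, and a constant $h$ gives equality. Theorem~\ref{thm:strong} can therefore be written as
\begin{equation}\label{eq:scalar}
I=\inf_{\lambda\ge0}\Big(\lambda\varepsilon+\sup_{\pi\in\A}\big(R(\pi)-\lambda C(\pi)\big)\Big).
\end{equation}
When $K_s$ consists of the mixtures of a continuous family of laws, the supremum can be computed pointwise.

\begin{corollary}[Strong duality for mixtures]\label{cor:targeted}
Let $T$ be a non-empty compact metric space, let $\kappa:S\times T\to P(S)$ be continuous, and let $K_s=\{\int_T\kappa(s,t)\,d\rho(t):\rho\in P(T)\}$. If $\Okc\ne\emptyset$, then
\[
I=\inf_{\lambda\ge0}\Big(\lambda\varepsilon+\int_S\phi_\lambda\,d\mu^*\Big),\qquad
\phi_\lambda(s):=\max_{t\in T}\int_S\big(\ell(r)-\lambda c(s,r)\big)\,d\kappa(s,t)(r).
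\]
\end{corollary}

Appendix~\ref{app:targeted} contains the proof. For $S=X\times Y$ and $s=(x,y)$, three choices give \cite[Theorems 3.2--3.4]{MMBC}.
\begin{enumerate}
\item \textbf{Joint perturbations}: $T=S$ and $\kappa(s,t)=\delta_t$.
\item \textbf{$Y|X$-perturbations}: $T=Y$ and $\kappa(s,t)=\delta_{(x,t)}$.
\item \textbf{$X$-perturbations}: $T=X$ and $\kappa(s,t)=\delta_t\otimes\mu^*_{Y|X=t}$. Continuity follows from the closedness of $K_s$ assumed in \cite{MMBC}. Indeed, if $t_n\to t$, each cluster point of $\kappa(s,t_n)$ lies in $K_s$ and has $X$-marginal $\delta_t$, so it equals $\kappa(s,t)$.
\end{enumerate}

\section{Explicit Bounds and Connections to Regularization}\label{sec:reg}
The Tikhonov-type bounds of \cite[Theorems 4.1 and 4.2]{MMBC} are obtained there by estimating the dual and optimizing over $\lambda$. They also follow without duality, by inserting the pointwise estimate of \cite{MMBC} into Minkowski's inequality. Bounds of this form for powers of Lipschitz losses are known, see for example \cite[Theorem 3.1]{CLT}. In this section $S=\R^n\times\R^m$, the map $G:\R^m\to\R^n$ is $L_G$-Lipschitz, $\ell(x,y)=\|G(y)-x\|_2^2$ and $c(s,r)=\|s-r\|_2^2$.

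\begin{proposition}[Worst-case risk bounds]
Let $M:=\sqrt{1+L_G^2}$. Every $\pi\in\Okc$ satisfies
\[
R(\pi)\le\bigg(\Big(\int_S\|G(y)-x\|_2^2\,d\mu^*(x,y)\Big)^{1/2}+M\sqrt\varepsilon\bigg)^2 .
\]
If all laws in $K_{(x,y)}$ are concentrated on $\{x\}\times\R^m$, the same holds with $M:=L_G$.
\end{proposition}
\begin{proof}
For $s=(x,y)$ and $r=(u,v)$ we have, almost everywhere for $d\pi_s(r)\,d\mu^*(s)$,
\[
\|G(v)-u\|_2\le\|G(y)-x\|_2+L_G\|v-y\|_2+\|u-x\|_2\le\|G(y)-x\|_2+M\sqrt{c(s,r)}.
\]
The last step uses the Cauchy--Schwarz inequality in the first case and $u=x$ in the second. Take $L^2$ norms and use $C(\pi)\le\varepsilon$.
\end{proof}

Taking the supremum over $\pi$ and then the infimum over $G$ gives the two bounds of \cite{MMBC}.

\section{Conclusion}
Strong duality for structured DRO amounts to the vanishing of a least-squares residual with two terms. Convexity of $K_s$ permits the midpoints and the differentiation, closedness keeps a pointwise limit admissible, and feasibility removes the cost residual at the end. The argument treats all feasible budgets at once, and the least-squares solution is itself a worst-case perturbation.

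\appendix
\section{Proof of Corollary~\ref{cor:targeted}}\label{app:targeted}
\begin{proof}
Each $K_s$ is a continuous affine image of $P(T)$, hence compact and convex, so \eqref{eq:scalar} applies. Fix $\lambda\ge0$. We have to show that $\sup_\A(R-\lambda C)=\int\phi_\lambda\,d\mu^*$. The function
\[
g(s,t):=\int_S\big(\ell(r)-\lambda c(s,r)\big)\,d\kappa(s,t)(r)
\]
is continuous, because $\kappa$ is continuous and $s\mapsto c(s,\cdot)$ is continuous in the uniform norm. Hence $\phi_\lambda=\max_t g(\cdot,t)$ is continuous as well.

The integral of $\ell-\lambda c(s,\cdot)$ against a law in $K_s$ is an average of $g(s,\cdot)$, so it is at most $\phi_\lambda(s)$. This gives $R-\lambda C\le\int\phi_\lambda\,d\mu^*$ on $\A$.

Conversely, let $\eta>0$. By uniform continuity of $g$, there are $t_1,\dots,t_N\in T$ with $\max_i g(s,t_i)\ge\phi_\lambda(s)-\eta$ for all $s$. The smallest maximizing index $i(s)$ is a Borel function of $s$. Hence $\pi_s:=\kappa(s,t_{i(s)})$ is an admissible kernel, and $R(\pi)-\lambda C(\pi)\ge\int\phi_\lambda\,d\mu^*-\eta$. Letting $\eta\to0$ finishes the proof.
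\end{proof}

\end{document}
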